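\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sA}{\mathsf A}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{The Hardest Learning Problems on a Finite Sample Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using the continuity of generalized entropy, Xu proved that empirical risk minimization (ERM) has expected excess risk at most $\sqrt{k/n}$ for every action space and every $[0,1]$-valued loss on $k$ outcomes. We study how far the prefactor can be lowered when $k$ and $n/k$ are large. For ERM the answer is $1/\sqrt{2\pi}\approx0.399$, and no rule that acts optimally under a loss-independent estimate of the distribution does better. For the best learner, the worst-case prefactor lies between two explicit constants, approximately $0.231$ and $0.234$. For losses with second moment at most one we obtain the exact answer: $1$ for ERM and $1/2$ for the best learner. The hard problems have as their actions the words of a random code whose rate is just above the information carried by the sample. The upper bounds come from posterior sampling and a sharp scalar inequality.
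\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Excess risk on a finite sample space}
Let $\sZ=\{1,\dots,k\}$, let $\sA$ be an action space, and let $\ell:\sZ\times\sA\to\R$ be a loss. The generalized entropy of a distribution $P$ is
\[
H_\ell(P)\triangleq\min_{a\in\sA}\E_P[\ell(Z,a)],
\]
and $a_P$ denotes a minimizer. A learner sees an i.i.d.\ sample $Z^n$ from $P$, with empirical distribution $\wh P_n$, and returns a possibly randomized action $\hat a$. Its excess risk is $\ip{\ell(\cdot,\hat a)}{P}-H_\ell(P)$. ERM is the learner $a_{\wh P_n}$.

Xu \cite[Theorem~13]{Xu} showed that ERM has expected excess risk at most $\sqrt{k/n}$ whenever $\ell\in[0,1]$, regardless of $\sA$, and noted that the prefactor improves on a Rademacher analysis. The order $\sqrt{k/n}$ is already attained by binary classification. What remains is to find the best prefactor, the problems that force it, and whether ERM attains it.

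Write $R_n(\sA,\ell,\mathcal P)$ for the minimax expected excess risk over a set $\mathcal P$ of distributions. We consider two worst cases.
\begin{itemize}
\item $V(n,k)$ is the supremum of $R_n$ over all $\sA$ and all $\ell\in[0,1]$, with $\mathcal P$ the set of all distributions on $\sZ$.
\item $V_2(n,k)$ is the supremum of $R_n$ over all $\sA$ and all real $\ell$, with
$\mathcal P=\{P:\E_P[\ell(Z,a)^2]\le1\text{ for all }a\}$.
\end{itemize}
These are the natural settings for the total variation and $\chi^2$ bounds on entropy differences in \cite[Theorems~1 and~3]{Xu}. Replacing $\ell$ by $2\ell-1$ shows that $V\le V_2/2$. We take $\sA$ finite throughout. This loses nothing, since the loss vectors, restricted to the outcomes that can occur, have arbitrarily fine finite nets.

\subsection{The best prefactor}
Let $\xi\sim\mathcal N(0,1)$ and $Y_\tau\triangleq\tau^2+\tau\xi$. Define
\begin{align}
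c_+&\triangleq\max_{\tau>0}\ \frac\tau2\,\E[\sech^2Y_\tau],\label{eq:cplus}\\
c_-&\triangleq\sup_{\tau,\beta>0}\ \frac\tau2\left(1-\frac{\tau^2-\E[\log\cosh Y_\tau]+\E[\log\cosh(\beta\tanh Y_\tau)]}{\beta}\right).\label{eq:cminus}
\end{align}
Numerically, $0.2312<c_-\le c_+<0.2337$. Logarithms are natural. Unless stated otherwise, limits are taken as $k\to\infty$ and $n/k\to\infty$, at any relative speed. We obtain the following worst-case coefficients of $\sqrt{k/n}$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\ell\in[0,1]$ & $\E_P[\ell^2]\le1$\\
\midrule
ERM, and the best plug-in rule & $1/\sqrt{2\pi}$ & $1$\\
The best learner & between $c_-$ and $c_+$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds in the last row are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. The same construction gives a result that is exact at every sample size: the worst-case minimax risk of linear optimization over subsets of a Euclidean unit ball, with data of total variance at most one, equals $1/(2\sqrt n)$.

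\subsection{Consequences for the three learning paradigms}
The table bears on all three paradigms treated in \cite{Xu}. In frequentist learning, ERM needs asymptotically at least $2.9$ times as many samples as the best learner for the same worst-case guarantee with bounded losses. Under the second moment condition the factor is exactly $4$. In Bayesian learning, $V$ and $V_2$ are the largest possible values of the minimum excess risk \cite{XR}, by \eqref{eq:dual} below. Learning by projection onto a predefined family of distributions is a plug-in rule, so Section~\ref{sec:plug} shows that it cannot improve on the worst case of ERM.

\subsection{Novelty}
The closest earlier lower bound that we know is the exact analysis of classification by Kontorovich and Pinelis \cite{KP}. Like Assouad's method, it uses a cube of independent binary decisions. Our examples keep only an exponentially small random part of a cube. The retained part is large enough that the sample reveals no more about each coordinate than before, but the learner can no longer choose the coordinates separately.

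The tools behind this construction come from coding theory. We use the soft covering argument of Wyner \cite{Wyner} and Han and Verd\'u \cite{HV}. The fact that good codes are estimated like i.i.d.\ inputs below their decoding threshold appears in \cite{PSS,MGS}. The exponential moment calculation is familiar from mismatched decoding \cite{MKLS}. On the upper bound side, posterior sampling \cite{RVR} and minimax duality for excess risk \cite{HMK} are established techniques. To our knowledge, the resulting lower bounds for learning, the inequality in Lemma~\ref{lm:scalar}, and the sharp separation from plug-in rules are new.

\section{Upper bounds on excess risk}\label{sec:upper}
Randomized learners form a compact convex set on which the risk is linear. The minimax theorem therefore gives
\begin{equation}\label{eq:dual}
R_n(\sA,\ell,\mathcal P)=\sup_\pi\ \min_{\hat a}\ \E\big[\ip{\ell(\cdot,\hat a)}{P}-H_\ell(P)\big],
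\end{equation}
where $P\sim\pi$ and $\pi$ ranges over finitely supported priors on $\mathcal P$. The risk is continuous in $P$, so $\mathcal P$ may be replaced by a dense subset. The inner minimum is the minimum excess risk of \cite{XR}. We bound it by the risk of \emph{posterior sampling}, which draws $P'$ from the posterior and returns $a_{P'}$.

\begin{lemma}\label{lm:ps}
Let $P$ have a finitely supported prior, and let $\widetilde P$ be an integrable function of the data $D$ with $\E[\widetilde P|P]=P$. Put $u=-\ell(\cdot,a_P)$ and $\hat u=\E[u|D]$. The expected excess risk of posterior sampling is $\E\ip{\hat u}{\widetilde P-P}$.
\end{lemma}
\begin{proof}
Since $P$ and $P'$ are conditionally independent given $D$, the risk is $\E\ip{u-\hat u}{P}$. Moreover, $\E\ip uP=\E\ip u{\widetilde P}=\E\ip{\hat u}{\widetilde P}$.
\end{proof}

\subsection{Bounds via reflection}
\begin{theorem}\label{th:half}
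For all $n$ and $k$,
\[
V_2(n,k)\le\frac12\sqrt{\frac{k-1}n},\qquad V(n,k)\le\frac14\sqrt{\frac{k-1}n}.
\]
\end{theorem}
\begin{proof}
It suffices to prove the first bound. Fix a prior, let $\bar P=\E P$, and discard the outcomes with $\bar P_i=0$. With $u$ as in Lemma~\ref{lm:ps}, define random vectors by
\[
x_i=u_i\sqrt{\bar P_i},\qquad y_i=(\wh P_{n,i}-P_i)/\sqrt{\bar P_i}.
\]
The set $\mathcal P$ is convex, so $\bar P\in\mathcal P$ and $\|x\|\le1$. Also $\E\ip xy=0$ and
\[
\E\|y\|^2=\frac1n\sum_i\frac{\bar P_i-\E[P_i^2]}{\bar P_i}\le\frac{k-1}n .
\]
Conditional expectation given $Z^n$ is an orthogonal projection $\Pi$ in $L^2$, so the reflection $2\Pi-\mathrm{Id}$ is an isometry. By Lemma~\ref{lm:ps}, the risk of posterior sampling is
\[
\E\ip{\Pi x}y=\tfrac12\,\E\ip{(2\Pi-\mathrm{Id})x}{y}\le\tfrac12\sqrt{\E\|x\|^2\,\E\|y\|^2}.
\]
The claim follows from \eqref{eq:dual}.
\end{proof}

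\subsection{Bounds via a scalar inequality}
For bounded losses the constant $1/4$ can be improved by treating each outcome separately. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lm:scalar}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $(v,\lambda)$ have any finitely supported law on $\{-1,1\}\times(0,\infty)$, and let $X$ be Poisson with mean $\lambda$ given $(v,\lambda)$. Then
\[
\E\big[(X-\lambda)\,\E[v|X]\big]\le(2c_++\eta)\,\E\sqrt\lambda+C_\eta .
\]
\end{lemma}

\begin{theorem}\label{th:upper}
As $n/k\to\infty$, uniformly in $k$, $\ V(n,k)\le(c_++o(1))\sqrt{k/n}$.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$ and a prior supported on finitely many distributions of full support. Suppose first that the sample size is Poisson with mean $n'=(1-\eta)n$. Given $P$, the counts $X_i$ are then independent Poisson variables with means $\lambda_i=n'P_i$.

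Given $P$, draw signs $v_i$ with means $1-2\ell(i,a_P)$, independently of the sample. Lemma~\ref{lm:ps}, applied to the loss $2\ell-1$ with $\widetilde P=X/n'$, shows that the risk of posterior sampling under $\ell$ is
\[
\frac1{2n'}\sum_{i=1}^k\E\big[(X_i-\lambda_i)\,\E[v_i|X_1,\dots,X_k]\big].
\]
Apply Lemma~\ref{lm:scalar} to the $i$th term conditionally on the other counts. Since $\sum_i\sqrt{\lambda_i}\le\sqrt{n'k}$, the risk is at most
\[
(c_++\eta/2)\sqrt{k/n'}+C_\eta k/(2n').
\]
A learner with $n$ observations can simulate this rule unless the Poisson sample size exceeds $n$. That event has probability at most $1/(\eta^2n)$. Use \eqref{eq:dual}, let $n/k\to\infty$, and then let $\eta\downarrow0$.
\end{proof}

\section{Lower bounds via random codes}\label{sec:lower}
\subsection{Distributions near the uniform distribution}\label{sec:embed}
Fix $\eta\in(0,1)$ and put $\alpha=(1+\eta)n/k$. For a vector $\theta$ whose $k$ entries lie in a fixed finite set, define
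\begin{equation}\label{eq:embed}
\lambda_i=\alpha+\sqrt\alpha\,\theta_i,\qquad P^\theta_i=\lambda_i\Big/\sum_j\lambda_j .
\end{equation}
The $\lambda_i$ are positive for large $\alpha$. Let $X_i$ be independent Poisson variables with means $\lambda_i$. We use three facts.
\begin{itemize}
\item[(F1)] Uniformly in $\theta$ and $i$, we have $\sum_j\lambda_j=(1+o(1))\alpha k$ and $kP_i^\theta\to1$.
\item[(F2)] Listing each outcome $i$ exactly $X_i$ times, in random order, gives an i.i.d.\ sample from $P^\theta$ of independent Poisson size. By (F1), the size is at least $n$ with probability tending to one, uniformly in $\theta$.
\item[(F3)] If $\theta_i$ has a fixed prior, then its posterior given $X_i$, viewed as a random probability vector, converges in law to its posterior given $\theta_i+\xi$.
\end{itemize}
To check (F3), put $S=(X_i-\alpha)/\sqrt\alpha$, which converges in law to $\theta_i+\xi$. The log-likelihood ratio of a value $t$ against the value $0$ is
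\[
X_i\log(1+t/\sqrt\alpha)-t\sqrt\alpha=tS-t^2/2+O\big((1+|S|)/\sqrt\alpha\big).
\]

\subsection{General results}
Let $U$ take finitely many values, with $\E U=0$, $\E U^2=1$ and $\max|U|=b$. For $\tau,\beta>0$ and $\gamma\ge0$, put
\[
I=I(U;\tau U+\xi),\qquad T=\E[U\,|\,\tau U+\xi],\qquad\Lambda(y)=\log\E\big[e^{yU-\gamma(U^2-1)}\big],
\]
and
\begin{equation}\label{eq:G}
G=1-\frac{I+\E[\Lambda(\beta T)]}\beta .
\end{equation}
Jensen's inequality gives $\Lambda\ge0$.

\begin{lemma}\label{lm:code}
For each $k$, let $K_k$ be a channel with input $U$. Suppose that the posterior of $U$ given its output converges in law, as $k\to\infty$, to the posterior given $\tau U+\xi$. Fix $\eta\in(0,1)$. For all large $k$ there are words $u^1,\dots,u^M$ of length $k$ over the support of $U$, and a finite set $\sA\subset\R^k$, with the following properties.
\begin{itemize}
\item[(i)] Every $a\in\sA$ satisfies $\sum_ia_i=0$, $\max_i|a_i|\le b+\eta$ and $\|a\|^2\le(1+\eta)k$.
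\item[(ii)] Let $J$ be uniform on $\{1,\dots,M\}$, and send the letters of $u^J$ independently through $K_k$. Every randomized $\hat a\in\sA$ based on the output satisfies
\[
\E\Big[\max_{a\in\sA}\ip a{u^J}-\ip{\hat a}{u^J}\Big]\ge k(G-C\eta),\qquad C=b+(3+\gamma)/\beta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Draw $M=\lceil e^{k(I+2\eta)}\rceil$ words with i.i.d.\ letters distributed as $U$. Call a word $u$ typical if the average $\bar u$ of its letters satisfies $|\bar u|\le\eta$ and if $\|u\|^2\le(1+\eta)k$. Let $\sA$ consist of $0$ and the vectors $u^j-\bar u^j\mathbf 1$ for typical $u^j$. Then (i) holds. It suffices to prove (ii) on average over the code. By the law of large numbers,
\begin{equation}\label{eq:oracle}
\E\max_{a\in\sA}\ip a{u^J}\ge k(1-o(1)).
\end{equation}

Let $Q$ be the law of the output $S=(S_1,\dots,S_k)$ when the input is i.i.d.\ $U$. The output law for an input word $u$ has density
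\[
L(u,s)=\prod_{i=1}^k\frac{\PP[U=u_i\,|\,s_i]}{\PP[U=u_i]}
\]
with respect to $Q$. For a fixed code, every rule therefore satisfies
\begin{equation}\label{eq:B}
\E\ip{\hat a}{u^J}\le\E_{S\sim Q}\max_{a\in\sA}\ip a{B(S)},\qquad B(s)\triangleq\frac1M\sum_{j=1}^ML(u^j,s)\,u^j .
\end{equation}
From now on $S\sim Q$ is independent of the code.

For fixed $s$, the mean of $B_i(s)$ over the code is $t_i\triangleq\E[U|s_i]$. Split each summand of $B_i$ according to whether $L\le e^{k(I+\eta)}$. Since $L$ has mean one over the word, the first part has variance at most $b^2e^{k(I+\eta)}/M$. Hence
\[
\E|B_i(S)-t_i|\le be^{-k\eta/2}+2b\,\E\big[L\,\mathbf 1\{L>e^{k(I+\eta)}\}\big].
\]
The last expectation is the probability that $\log L>k(I+\eta)$ when $S$ is the output for the word itself. Under that law, $\log L$ is a sum of $k$ i.i.d.\ information densities. Their second moments are bounded because the input alphabet is finite. Their mean tends to $I$ because entropy is a continuous function of the posterior. Chebyshev's inequality gives $\E|B_i(S)-t_i|=o(1)$, uniformly in $i$. By (i), replacing $B(S)$ by $t=(t_1,\dots,t_k)$ in \eqref{eq:B} changes its average over the code by $o(k)$.

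We have $|t_i|\le b$. The definition of typicality thus gives
\[
\beta\max_{a\in\sA}\ip at\le(\beta b+\gamma)\eta k+\log\Big(1+\sum_{j=1}^Me^{\beta\ip{u^j}t-\gamma(\|u^j\|^2-k)}\Big).
\]
By Jensen's inequality and $\Lambda\ge0$, the mean of the logarithm over the code is at most $\log(2M)+\sum_i\Lambda(\beta t_i)$. Each $t_i$ is bounded and converges in law to $T$. Consequently,
\[
\E\max_{a\in\sA}\ip at\le\frac k\beta\Big(I+\E[\Lambda(\beta T)]+(2+\beta b+\gamma)\eta+o(1)\Big).
\]
Subtracting this bound from \eqref{eq:oracle} proves (ii).
\end{proof}

\begin{theorem}\label{th:lower}
For every $U,\tau,\beta,\gamma$ as above, $\liminf\sqrt{n/k}\,V_2(n,k)\ge\tau G$. If $U$ is uniform on $\{-1,1\}$, then also $\liminf\sqrt{n/k}\,V(n,k)\ge\tau G/2$.
\end{theorem}
\begin{proof}
We may assume $G>0$. By (F3), Lemma~\ref{lm:code} applies to the Poisson channel with mean $\alpha+\sqrt\alpha\,\tau U$. Take its action space, the distributions $P^j\triangleq P^{\tau u^j}$ from \eqref{eq:embed}, and the loss
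\[
\ell(i,a)=-a_i/(1+\eta).
\]
By (i) and (F1), eventually $\E_{P^j}[\ell(Z,a)^2]\le1$ for all $j$ and $a$. If $U$ is a sign, then $|\ell|\le1$ as well.

Every action sums to zero. The excess risk of $\hat a$ under $P^j$ is therefore
\[
\frac{(1+o(1))\,\tau}{(1+\eta)k\sqrt\alpha}\Big(\max_{a\in\sA}\ip a{u^j}-\ip{\hat a}{u^j}\Big),
\]
uniformly in $j$. The quantity in parentheses lies between $0$ and $2b(b+1)k$. By (F2), any learner with $n$ observations can be run on the channel output, at a cost of $o(k)$ in the expectation of this quantity. By (ii), its excess risk averaged over $j$ is at least
\[
\frac{\tau(G-C\eta-o(1))}{(1+\eta)^{3/2}}\sqrt{\frac kn}.
\]
Let $\eta\downarrow0$. For the second claim use the loss $(1+\ell)/2$.
\end{proof}

\subsection{Example: bounded losses}
\begin{corollary}\label{co:bounded}
$\ c_-\le\liminf\sqrt{n/k}\,V(n,k)\le\limsup\sqrt{n/k}\,V(n,k)\le c_+$.
\end{corollary}
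\begin{proof}
Take a uniform sign $U$ and $\gamma=0$. Then $\Lambda=\log\cosh$, the variable $UT$ has the law of $\tanh Y_\tau$, and $I=\tau^2-\E[\log\cosh Y_\tau]$. Apply Theorems~\ref{th:lower} and~\ref{th:upper}.
\end{proof}

\noindent{\bf Remark.} At $\tau=0.8$ and $\beta=1.55$ we have $I\approx0.24447$ and $\E[\log\cosh(\beta\tanh Y_\tau)]\approx0.40932$. The expression in \eqref{eq:cminus} is then approximately $0.23128$. The function in \eqref{eq:cplus} has a unique stationary point, as shown in the appendix. This point is $\tau\approx0.818$, which gives $c_+\approx0.23366$. These decimals come from trapezoidal quadrature; the proofs use only the exact formulas.

\subsection{Example: losses with bounded second moment}
\begin{corollary}\label{co:L2}
$\ V_2(n,k)=(\frac12+o(1))\sqrt{k/n}$.
\end{corollary}
\begin{proof}
By Theorems~\ref{th:half} and~\ref{th:lower}, it suffices to find inputs with $\tau=1$ and $G\ge1/2-o(1)$. Take $\beta=2$ and $\gamma=1/2$, and let $U_m$ be the sum of $m$ independent uniform signs divided by $\sqrt m$. The Gaussian capacity formula gives $I_m\le\frac12\log2$. As $m\to\infty$, the central limit theorem gives, locally uniformly in $s$ and $y$,
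\[
\E[U_m\,|\,U_m+\xi=s]\to\frac s2,\qquad\Lambda_m(y)\to\frac{y^2}4+\frac12-\frac12\log2 .
\]
In particular, $2T_m$ converges in law to $\mathcal N(0,2)$. The bounds $0\le\Lambda_m(y)\le(y^2+1)/2$ and $\E T_m^4\le\E U_m^4\le3$ give uniform integrability. Thus $\E[\Lambda_m(2T_m)]\to1-\frac12\log2$, and $\liminf_mG_m\ge1/2$.
\end{proof}

\subsection{Example: linear loss on a Euclidean space}
The linear loss considered in \cite[Section~2.4]{Xu} admits an exact answer for each $n$.

\begin{corollary}\label{co:linear}
Let $\sZ=\R^d$, $\ell(z,a)=-\ip az$ and $\mathcal P=\{P:\E_P\|Z-\E_PZ\|^2\le1\}$. For every $n\ge1$, the supremum of $R_n(\sA,\ell,\mathcal P)$ over all $d$ and all finite subsets $\sA$ of the unit ball equals $1/(2\sqrt n)$.
\end{corollary}
\begin{proof}
For the lower bound, apply Lemma~\ref{lm:code} with $k=d$ to the channel $U_m\mapsto U_m+\xi$, with $\beta=2$ and $\gamma=1/2$. Divide the actions by $\sqrt{(1+\eta)d}$, and let $P^j=\mathcal N(u^j/\sqrt{dn},\mathbf I/d)$. The sample mean $\bar Z$ is sufficient, and $\sqrt{dn}\,\bar Z$ has the law of the channel output. Hence the minimax risk is at least $(G_m-C\eta)/\sqrt{(1+\eta)n}$ for large $d$. Let $\eta\downarrow0$ and then $m\to\infty$.

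The upper bound uses quadratic regularization, a standard device (see \cite{SSSS}). Let $\bar a$ be the projection of $\sqrt n\,\bar Z$ onto the convex hull of $\sA$, and draw an action with mean $\bar a$. Put $\zeta=\bar Z-\E_PZ$ and $y=\bar a-a_P/2$. The projection satisfies $\ip{a_P-\bar a}{\sqrt n\,\bar Z-\bar a}\le0$, so
\begin{align*}
\ip{a_P-\bar a}{\E_PZ}&\le\frac{\|a_P\|^2/4-\|y\|^2}{\sqrt n}+\ip y\zeta-\tfrac12\ip{a_P}\zeta\\
&\le\frac1{4\sqrt n}+\frac{\sqrt n}4\|\zeta\|^2-\tfrac12\ip{a_P}\zeta .
\end{align*}
Take expectations, using $\E\zeta=0$ and $\E\|\zeta\|^2\le1/n$.
\end{proof}

\subsection{Comparison with existing bounds}
For classification on $d$ shattered points, Kontorovich and Pinelis \cite{KP} proved the asymptotic lower bound $c_\infty\sqrt{d/n}$ with $c_\infty=0.16997\ldots$. Since $k=2d$, this gives the coefficient $0.120$ for $V$. Using one independent sign per outcome, in place of one per pair of outcomes, raises it to $\max_\tau\tau\,\PP[\xi>\tau]\approx0.170$.

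In the other direction, the mean total variation error of $\wh P_n$ gives the coefficient $1/\sqrt{2\pi}$. This is also the sharp constant for estimating $P$ in total variation \cite{HJW,KOPS}. The earlier methods known to us thus leave the interval $[0.170,0.399]$. Corollary~\ref{co:bounded} narrows it to $[0.231,0.234]$ and shows that neither method is tight.

\section{Application to ERM and learning by projection}\label{sec:plug}
A \emph{plug-in rule} computes a possibly randomized distribution $\wh Q$ from $Z^n$, without using $(\sA,\ell)$, and returns $a_{\wh Q}$. Ties may be broken in any way. Examples include ERM, the projection rule of \cite[Section~5.3]{Xu} with a family fixed in advance, and Bayes rules whose prior does not depend on the loss. For such a rule, take the supremum of its expected excess risk over the triples $(\sA,\ell,P)$ allowed in the definition of $V$ or $V_2$. Let $V^{\rm plug}$ and $V_2^{\rm plug}$ be the infima of these suprema over plug-in rules.

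\begin{theorem}\label{th:plug}
We have
\[
V^{\rm plug}(n,k)=\Big(\frac1{\sqrt{2\pi}}+o(1)\Big)\sqrt{\frac kn},\qquad V_2^{\rm plug}(n,k)=(1+o(1))\sqrt{\frac kn}.
\]
ERM attains both.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Concavity gives $\E H_\ell(\wh P_n)\le H_\ell(P)$. The expected excess risk of ERM is therefore at most $\E\max_a\ip{\ell(\cdot,a)}{P-\wh P_n}$. Under the second moment condition, this is at most $\E\sqrt{\chi^2(\wh P_n\|P)}\le\sqrt{(k-1)/n}$. For $\ell\in[0,1]$, it is at most $\E\,d_{\rm TV}(\wh P_n,P)$. The $L^1$ Berry--Esseen theorem \cite{Esseen} gives
\[
\E|\mathrm{Bin}(n,p)-np|\le\sqrt{2np/\pi}+C_0
\]
with an absolute constant $C_0$. Summing over the outcomes gives $\sqrt{k/(2\pi n)}+C_0k/(2n)$.

\emph{Lower bounds.} We treat both cases together, rescaling bounded losses to $[-1,1]$. In the bounded case let $r=1$, and let $\mathcal F$ be the set of zero-sum vectors in $[-1,1]^k$. In the second moment case let $r=2$, and let $\mathcal F$ be the set of zero-sum vectors with $\|f\|^2\le k$. By norm duality,
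\begin{equation}\label{eq:N}
N(x)\triangleq\max_{f\in\mathcal F}\frac1k\ip fx=\min_{c\in\R}\Big(\frac1k\sum_i|x_i-c|^r\Big)^{1/r}.
\end{equation}
Put $e_r=(\E|\xi|^r)^{1/r}$, so that $e_1=\sqrt{2/\pi}$ and $e_2=1$. Fix $\eta\in(0,1/4)$.

Choose a finitely supported prior, contained in some interval $[-b,b]$, such that
\[
\inf_h\E|\Theta-h(\Theta+\xi)|^r>(e_r-\eta)^r .
\]
Such a prior exists. Gaussian priors of large variance satisfy the inequality, and Fatou's lemma shows that this Bayes risk is lower semicontinuous under weak convergence of the prior.

Draw $\theta_1,\dots,\theta_k$ independently from this prior, and run the plug-in rule on the sample supplied by (F2). Define $\wh Q$ arbitrarily if that sample is too short. Put $q=k\sqrt\alpha\,\wh Q$, and let $\bar q$ be the average of its entries. Given the counts and all auxiliary randomness, the $\theta_i$ are independent and $q$ is fixed.

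Consider any $c$ that is fixed under this conditioning. Clipping $q_i+c$ to $[-b,b]$ can only reduce $|\theta_i-q_i-c|^r$. The clipped terms are bounded, and their conditional means are at least $\min_y\E[|\theta_i-y|^r\,|\,X_i]$. By (F3), the law of large numbers and Chebyshev's inequality,
\[
\Big(\frac1k\sum_i|\theta_i-q_i-c|^r\Big)^{1/r}>e_r-\eta
\]
with probability tending to one. The left side is $1$-Lipschitz in $c$, and it exceeds $1$ whenever $|c+\bar q|>b+1$. A union bound over an $\eta$-net of the remaining interval gives $N(\theta-q)>e_r-2\eta$ with probability tending to one.

By (F1), $k\sqrt\alpha\,P^\theta$ equals $(1+o(1))\theta$ plus a constant vector, and $N$ vanishes on constant vectors. Averaging over the prior, we find a deterministic $P=P^\theta$ such that, for a sample of size $n$ from $P$,
\begin{equation}\label{eq:far}
\PP\Big[\max_{f\in\mathcal F}\ip f{P-\wh Q}>\delta\Big]\to1,\qquad\delta\triangleq\frac{e_r-3\eta}{\sqrt\alpha}.
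\end{equation}
The inequality inside is strict, so \eqref{eq:far} remains true for sufficiently fine finite subsets $\mathcal F'\subset\mathcal F$.

Let $\sA$ consist of a null action with zero loss and the elements of $\mathcal F'$, with
\[
\ell(i,f)=\frac{f_i-\ip fP+\delta}{1+\eta}.
\]
We have $|\ip fP|\le\max_i|kP_i-1|\to0$ and $\delta\to0$. Hence the loss eventually satisfies $|\ell|\le1$ if $r=1$, and $\E_P[\ell^2]\le1$ if $r=2$. Under $P$, the null action is optimal and every other action has excess risk $\delta/(1+\eta)$. On the event in \eqref{eq:far}, some action has negative expected loss under $\wh Q$, so the rule does not choose the null action. Its expected excess risk is thus $(1-o(1))\delta/(1+\eta)$. Let $\eta\downarrow0$, and divide by two in the bounded case.
\end{proof}

Theorem~\ref{th:plug} is consistent with Section~\ref{sec:upper}. The bounds there on posterior sampling are averages over a prior, and the minimax learner obtained from \eqref{eq:dual} depends on the loss.

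\section{Possible improvements and extensions}
\begin{itemize}
\item The exact constant for bounded losses. Corollary~\ref{co:bounded} leaves a gap of about one percent, which we have not closed. In Lemma~\ref{lm:code} the learner ranks codewords by their correlation with the posterior mean. For Gaussian letters this agrees with ranking words of equal norm by likelihood, and our bounds meet. For binary letters the two rankings differ. This suggests a connection between the remaining gap and the capacity of a mismatched decoder.
\item Explicit learners. The learners behind Theorems~\ref{th:half} and~\ref{th:upper} come from the minimax theorem. We do not know whether a regularized version of ERM attains $c_+$, as it attains the optimum in Corollary~\ref{co:linear}.
\item Proportional sample sizes. For fixed $n/k$, the relevant scalar channel is Poisson. It would be interesting to determine the limit of $V(n,k)$ in that regime.
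\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lm:scalar}}\label{app}
We construct a pointwise inequality that is tight for a symmetric sign observed in Gaussian noise, and then apply it to the Poisson observation.

\paragraph{The maximizer.}
Let $\omega(y)=\sech(y)\,e^{-y^2/(2\tau^2)}$. Symmetrizing the density of $Y_\tau$ gives
\[
\tau\,\E[\sech^2Y_\tau]=\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}\int_\R\omega(y)\,dy .
\]
This tends to zero as $\tau\downarrow0$ and as $\tau\to\infty$. It is stationary exactly when $\int\omega\,(y^2/\tau^2-\tau^2)\,dy=0$. We have $-\tau^2\omega'=(y+\tau^2\tanh y)\,\omega$ and $\int\omega=-\int y\omega'$, so the stationarity condition is equivalent to
\begin{equation}\label{eq:stat}
\int_\R\omega(y)\,(y\tanh y+\tau^2-1)\,dy=0 .
\end{equation}
Under the density proportional to $\omega$, the variable $|y|$ is stochastically increasing in $\tau$. Hence \eqref{eq:stat} has exactly one solution. Fix $\tau$ at this value, which is the maximizer in \eqref{eq:cplus}. Equation \eqref{eq:stat} forces $\tau<1$.

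\paragraph{Auxiliary functions.}
Define
\[
w(y)=\frac1{\tau^2\omega(y)}\int_y^\infty\omega(s)\,(s\tanh s+\tau^2-1)\,ds .
\]
By \eqref{eq:stat}, $w$ is odd. On $[0,\infty)$ the integrand has integral zero and changes sign once, from negative to positive. It is also at most $s\,\omega(s)\le-\tau^2\omega'(s)$ there. Thus $0\le w\le1$ on $[0,\infty)$, and in particular $|w-\tanh|\le1$ on $\R$. Differentiation gives
\begin{equation}\label{eq:ode}
\tau^2w'=(y+\tau^2\tanh y)\,w+1-\tau^2-y\tanh y .
\end{equation}
Define $g$ and $\Psi$ by $g(0)=0$ and
\[
g'(y)=(1-\tanh y)(1+w(y)),\qquad\Psi(y)=\frac1\tau(1-\tanh y)(\tau^2w(y)-y).
\]
Then $0\le g'\le2$, and \eqref{eq:ode} gives $\tau\Psi'(y)=(y-\tau^2)g'(y)$. It follows that $y\mapsto zg(y)-\Psi(y)$ is maximized at $y=\tau^2+\tau z$. That is,
\begin{equation}\label{eq:young}
zg(y)\le\Psi(y)+\phi(z)\quad\text{for all }y,z\in\R,
\end{equation}
where $\phi(z)\triangleq zg(\tau^2+\tau z)-\Psi(\tau^2+\tau z)$. Note that $|\phi(z)|\le C(1+z^2)$ for an absolute constant $C$.

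Let $v$ be a sign with mean $\tanh\rho$. Since $w$ and $\tanh$ are odd, direct expansion gives
\begin{align}
\E[\Psi(v\rho)]&=0,\label{eq:id1}\\
\E[g'(vy)]&=\sech^2y+(\tanh\rho-\tanh y)(w(y)-\tanh y).\label{eq:id2}
\end{align}
For a uniform sign $v$ and $\rho=\tau(\tau v+\xi)$, we have $\E[v|\rho]=\tanh\rho$, and $v\rho$ has the law of $Y_\tau$. Gaussian integration by parts, \eqref{eq:id1} and \eqref{eq:id2} then yield
\begin{equation}\label{eq:phi}
\E[\phi(\xi)]=\tau\,\E[g'(Y_\tau)]-\E[\Psi(Y_\tau)]=\tau\,\E[\sech^2Y_\tau]=2c_+ .
\end{equation}

\paragraph{The Poisson observation.}
Now let $(v,\lambda,X)$ be as in the lemma. If $v$ is constant, the left side of the lemma is zero. Otherwise write $\E[v|X=x]=\tanh\rho_x$. Finite support gives $|\rho_x|=O(1+x)$, so all expectations below are finite. We use the Poisson identity $\E[\lambda f(v,X)]=\E[Xf(v,X-1)]$, in which the term for $X=0$ is zero.

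Put $F_v(y)=\tanh y-vg(vy)$. Then
\[
\E[(X-\lambda)F_v(\rho_X)]=\E\big[X\big(F_v(\rho_X)-F_v(\rho_{X-1})\big)\big].
\]
Let $p(\cdot|x)$ be the law of $v$ given $X=x$. For $x\ge1$, \eqref{eq:id2} gives
\begin{align*}
\E\big[F_v(\rho_x)-F_v(\rho_{x-1})\,\big|\,X=x\big]
&=\int_{\rho_{x-1}}^{\rho_x}(\tanh\rho_x-\tanh y)(\tanh y-w(y))\,dy\\
&\le\int_{\rho_{x-1}}^{\rho_x}(\tanh\rho_x-\tanh y)\,dy\\
&=D\big(p(\cdot|x)\,\|\,p(\cdot|x-1)\big).
\end{align*}
The inequality holds for either order of the endpoints, because the first factor has the sign of $\rho_x-\rho_{x-1}$. Bayes' formula gives $p(v|x+1)/p(v|x)=\E[\lambda|v,X=x]/\E[\lambda|X=x]$. Using the Poisson identity again, and then Jensen's inequality,
\begin{align*}
\E[(X-\lambda)F_v(\rho_X)]&\le\E\Big[\lambda\log\frac{\E[\lambda|v,X]}{\E[\lambda|X]}\Big]\\
&\le\E\Big[\lambda\log\frac\lambda{X+1}\Big]+\E\Big[\lambda\log\frac{X+1}{\E[\lambda|X]}\Big].
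\end{align*}
Apply $\log s\le s-1$ to both terms. The first is at most $0$, since $\E[\lambda/(X+1)\,|\,\lambda]=1-e^{-\lambda}$. The second is at most $\E[X+1]-\E\lambda=1$. We have shown that
\[
\E[(X-\lambda)\tanh\rho_X]\le1+\E[v(X-\lambda)\,g(v\rho_X)].
\]
Apply \eqref{eq:young} with $y=v\rho_X$ and $z=v(X-\lambda)/\sqrt{X+1}$, and multiply by $\sqrt{X+1}$. The term containing $\Psi$ has conditional mean zero given $X$, by \eqref{eq:id1}. Therefore
\[
\E[(X-\lambda)\tanh\rho_X]\le1+\E[h(v,\lambda)],\qquad
h(v,\lambda)\triangleq\E\Big[\sqrt{X+1}\;\phi\Big(\frac{v(X-\lambda)}{\sqrt{X+1}}\Big)\,\Big|\,v,\lambda\Big].
\]

The function $h$ does not depend on the law of $(v,\lambda)$, and it is bounded when $\lambda$ is bounded. After division by $\sqrt\lambda$, its integrand is at most
\[
C\sqrt{\frac{X+1}\lambda}+C\,\frac{(X-\lambda)^2}\lambda\sqrt{\frac\lambda{X+1}}
\]
in absolute value. For $\lambda\ge1$ this is bounded in $L^{3/2}$, by H\"older's inequality, the bound $\E[\lambda/(X+1)\,|\,\lambda]\le1$, and the bounded moments of $(X-\lambda)/\sqrt\lambda$. The central limit theorem and \eqref{eq:phi} now give $h(v,\lambda)/\sqrt\lambda\to2c_+$ as $\lambda\to\infty$, for both values of $v$. Hence $1+h(v,\lambda)\le(2c_++\eta)\sqrt\lambda+C_\eta$ for a suitable $C_\eta$, which proves the lemma.\qed

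\medskip
\noindent{\bf Remark.} The constant $2c_+$ in the lemma is optimal. For a uniform sign $v$ and $\lambda=\alpha+\tau\sqrt\alpha\,v$, the left side divided by $\sqrt\alpha$ tends to $\E[\xi\tanh(\tau^2v+\tau\xi)]=2c_+$ as $\alpha\to\infty$.

\end{document}
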